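# A Short Proof of Convergence for the Overestimator Method on Hölderian Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the algorithm of Yahyaoui and Ammar for maximizing a function with known Hölder constants on an interval. Their convergence theorem states that the upper bounds $H_n$ computed by the algorithm decrease to the maximum. After correcting two misprints and specifying one boundary case in the algorithm, we prove convergence from above with one induction and one telescoping sum. An example shows that the $H_n$ need not be monotone, so that part of the published statement is false. Their running minimum does decrease to the maximum. Finally, we pass to several variables along Lissajous curves, using the maximum norm.

**Subject Areas:** Numerical Mathematics, Operational Research

**Keywords:** Global Optimization, Hölderian Functions, Overestimators, Branch and Bound

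## 1. Introduction

In many models, the objective function can be evaluated but its derivatives are out of reach. A bound on its variation then turns each evaluation into an overestimator, which can be used to certify a global maximum.

Piyavskii [1] and Shubert [2] introduced this approach for Lipschitz functions. Gourdin, Jaumard and Ellaia [3], Lera and Sergeyev [4], and Rahal and Ziadi [5] studied the Hölderian case, where the intersection of two overestimators is harder to compute. Yahyaoui and Ammar [6] avoid that computation by trimming each interval and sampling the midpoint of what remains.

The only proof of their convergence theorem known to us is the original one. It uses compactness, a subsequence and a contradiction. It also assumes that the selected widths are at least halved from one step to the next, which fails for a constant function.

For related algorithms, Munos [7] counts the cells at each depth of a tree, while Bouttier, Cesari, Ducoffe and Gerchinovitz [8] and Ozaki and Liu [9] use packing arguments based on the exact upper envelope. The closest analysis is that of Gokcesu and Gokcesu [10]. They sample midpoints without trimming, bound each error in terms of the selected width, and sum powers of these widths, including squares, over the dyadic levels.

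We keep the standard idea of bounding the error by the selected width. One invariant handles the trimming, and the identity $(s+t)^2-s^2-t^2=2st$, familiar from the pile-splitting puzzle, gives the convergence. The proof needs no envelope, subsequence, tree or packing, and it yields a sharp inequality.

Section 2 contains this proof and the correct monotone forms of the theorem. Sections 3 and 4 treat several variables. Section 5 shows that the word "decreases" in [6, Theorem 1] cannot be kept as printed.

## 2. Optimization of a Hölderian Function of One Variable

Let $a<b$, $k>0$ and $\beta>1$, and let $f:[a,b]\to\mathbb R$ satisfy

$$|f(x)-f(y)|\le k|x-y|^{1/\beta}\quad\text{for all } x,y. \tag{1}$$

We look for $\varphi=\max f$.

### 2.1. Overestimator on a Piece

***Definition* 1.** A *piece* consists of a closed interval $I\subset[a,b]$, a *window* $[l,r]\subset I$ and a *level* $M\in\mathbb R$. Either interval may be a single point. The *radius* of the piece is $\rho=(r-l)/2$ and its *height* is $M+k\rho^{1/\beta}$.

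***Definition* 2.** A piece is *valid* if $f\le M$ on $I\setminus(l,r)$. This set contains $l$ and $r$.

***Proposition* 1.** For a valid piece and every $x\in I$,

$$f(x)\le O(x):=M+k\,\operatorname{dist}\big(x,\,I\setminus(l,r)\big)^{1/\beta}\le M+k\rho^{1/\beta}.$$

*Proof.* Apply (1) to $x$ and a nearest point of $I\setminus(l,r)$. Their distance is at most $\rho$. ∎

### 2.2. Sequence of Pieces

Consider a segment whose two ends carry numerical labels, the smaller being $m$ and the larger $M$. To *trim* it is to remove, at the end labelled $m$, a part of length

$$d=\min\left\{\left(\frac{M-m}{k}\right)^{\beta},\ \text{length of the segment}\right\}.$$

The closed segment that remains becomes a window of level $M$.

**Initialization.** Set $x_0=a$ and $x_1=b$. The list $\mathcal L_1$ has one piece, with interval $[a,b]$. Its window and level come from trimming $[a,b]$ with labels $f(a),f(b)$.

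**Step $n\ge1$.** Choose any piece of greatest height in $\mathcal L_n$, and denote its data by $I_n$, $[l_n,r_n]$, $M_n$ and $\rho_n$. Set

$$H_n=M_n+k\rho_n^{1/\beta},\qquad \varphi_n=\max_{0\le j\le n}f(x_j),\qquad x_{n+1}=\frac{l_n+r_n}{2}.$$

To obtain $\mathcal L_{n+1}$, cut $I_n$ at $x_{n+1}$ and replace the chosen piece by two pieces, one on each part. Their windows and levels come from trimming:

- $[l_n,x_{n+1}]$ with labels $M_n,\ f(x_{n+1})$;
- $[x_{n+1},r_n]$ with labels $f(x_{n+1}),\ M_n$.

***Remark* 1.** This is the algorithm of [6, Section 2.4]. A piece corresponds to the vertex with neighbours $(l,M)$ and $(r,M)$, and its height is the ordinate of that vertex. The intervals $I$ are added only for the proof.

Two misprints have been corrected in accordance with the defining equations in [6, Section 2.2]. The trimmed length in $z_L,z_R$ has exponent $\beta$, and the radius in $H_L,H_R$ has exponent $1/\beta$. Also, [6] takes the trimming point to lie in the segment. The minimum in $d$ covers the remaining case, in which the window shrinks to a point.

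### 2.3. Convergence Theorem

Monotonicity is always meant in the weak sense.

***Theorem* 1.** If $f$ satisfies (1) on $[a,b]$, then $\varphi_n\le\varphi\le H_n$ for every $n$, and

$$\sum_{n\ge1}(H_n-\varphi_n)^{2\beta}\le\tfrac12\,k^{2\beta}(b-a)^2. \tag{2}$$

In particular, $H_n$ converges to $\varphi$ from above, $\varphi_n$ increases to $\varphi$, and $\min(H_1,\dots,H_n)$ decreases to $\varphi$.

*Proof.* We first show that every piece is valid. Suppose we trim a segment whose labels bound $f$ from above at its ends. A point of the segment outside the new open window is either the end labelled $M$, where $f\le M$, or lies within $d$ of the end labelled $m$, where

$$f\le m+kd^{1/\beta}\le M.$$

So the first piece is valid. Validity also passes from the chosen piece to its two replacements. Indeed, their labels are upper bounds because $f(l_n),f(r_n)\le M_n$, and on $I_n\setminus[l_n,r_n]$ we have $f\le M_n$, which is at most the new level.

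The intervals of $\mathcal L_n$ cover $[a,b]$, and each level is one of $f(x_0),\dots,f(x_n)$. Proposition 1 therefore gives

$$M_n\le\varphi_n\le\varphi\le H_n=M_n+k\rho_n^{1/\beta}. \tag{3}$$

Let $S_n$ be the sum of the squared lengths of the intervals $I$ in $\mathcal L_n$. The point $x_{n+1}$ cuts $I_n$ into parts of lengths $s,t\ge\rho_n$, so

$$S_n-S_{n+1}=2st\ge2\rho_n^2.$$

Summing gives $2\sum_n\rho_n^2\le S_1=(b-a)^2$. By (3), $(H_n-\varphi_n)^{2\beta}\le k^{2\beta}\rho_n^2$, and (2) follows. ∎

This completes the convergence proof. We add two other monotone forms of the result. Write $F_j(x)=f(x_j)+k|x-x_j|^{1/\beta}$ and $E_n=\min(F_0,\dots,F_n)$.

***Corollary* 1.** Under (1), the following hold.

1. The sequence $\max E_n$ decreases to $\varphi$.
2. If the algorithm is modified by capping each new height at the height of the piece just replaced, then $H_n$ itself decreases to $\varphi$.

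*Proof.* 1) Clearly $f\le E_{n+1}\le E_n$. The function $E_n$ satisfies (1) and agrees with $f$ at $x_0,\dots,x_n$. With the same choices among ties, it therefore produces the same list $\mathcal L_n$. Theorem 1 applied to $E_n$ gives $\max E_n\le H_n$.

2) The greatest height can no longer rise. By induction, a capped height still bounds $f$ on its interval, and it is at most $M+k\rho^{1/\beta}$. Hence (3) holds with "$\le$" in place of its final equality, and the rest of the proof is unchanged. ∎

***Remark* 2.** The proof in [6] also identifies $H_n$ with the maximum of a curve $G_n$. Here $G_1=E_1$ and $G_{n+1}=\min(G_n',F_{n+1})$, where $G_n'$ is $G_n$ overwritten by the functions $O$ on the newest windows. Convergence holds under this reading too.

All these curves lie above $f$. By induction, each $x$ also satisfies $G_n'(x)\le O(x)$ for some piece of $\mathcal L_n$ containing it. On a new window this is an equality. Elsewhere the curve does not rise, so only points served by the piece just split need checking. At these points the curve is at most the old level outside the old window, and at most $m+kd^{1/\beta}$ on a removed part, as is also true at initialization. Both bounds are at most the new level. Hence

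$$\varphi\le\sup G_{n+1}\le\sup G_n'\le H_n.$$

### 2.4. Stopping Criterion

Given $\varepsilon_0>0$, stop when $H_n-\varphi_n\le\varepsilon_0$. By (2), this happens after finitely many steps. By (3), the best value found is then within $\varepsilon_0$ of $\varphi$.

## 3. α-Dense Curves

A curve in a set $X$ is *α-dense* if it passes within distance $\alpha$ of every point of $X$ [11]. Following [6], take an even integer $p\ge2$ and set

$$\Gamma_1(t)=\pi+\pi\sin(pt),\qquad\Gamma_2(t)=\pi+\pi\sin((p+1)t).$$

The Lissajous curves $h_N:[0,2\pi]\to[0,2\pi]^N$ of [6] are given by $h_1(t)=t$ and

$$h_N(t)=\big(h_{N-1}(\Gamma_1(t)),\,\Gamma_2(t)\big).$$

***Proposition* 2.** For the maximum norm, $h_N$ is α-dense in $[0,2\pi]^N$ with $\alpha=\pi\sin(\pi/p)$.

*Proof.* By induction on $N$, it suffices to find, for any $x,y\in[0,2\pi]$, a parameter $t$ with $\Gamma_1(t)=x$ and $|\Gamma_2(t)-y|\le\alpha$.

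Choose $t_0$ with $\Gamma_1(t_0)=x$. At the parameters $t_0+2\pi j/p$, taken modulo $2\pi$, the value of $\Gamma_1$ is still $x$. The values of $\Gamma_2$ are the ordinates of the vertices of a regular $p$-gon with circumradius $\pi$ and side $2\alpha$, centred at ordinate $\pi$.

If $y$ lies between two of these ordinates, it is the ordinate of a point on a side, which is within $\alpha$ of a vertex. Otherwise, its distance to the nearer extreme ordinate is at most $\pi(1-\cos(\pi/p))\le\alpha$. ∎

The first coordinate is matched exactly, so the Euclidean error is at most $\alpha\sqrt{N-1}$. For $N\ge3$, we do not claim the constant $\alpha$ in the Euclidean norm.

## 4. Optimization of a Hölderian Function of Several Variables

***Theorem* 2.** Let $f$ satisfy (1) on $[0,2\pi]^N$ for the maximum norm, and let $\alpha=\pi\sin(\pi/p)$. Run the algorithm on $f^*=f\circ h_N$ with the constant $k\Lambda^{1/\beta}$, where $\Lambda=(\pi(p+1))^{N-1}$. Then $H_n-\varphi_n\to0$ and

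$$\varphi_n\le\max f^*\le\max f\le\max f^*+k\alpha^{1/\beta}\le H_n+k\alpha^{1/\beta}.$$

*Proof.* By its recursive definition, $h_N$ is $\Lambda$-Lipschitz. So Theorem 1 applies to $f^*$ and gives the limit and the two outer inequalities. The curve lies in the cube and passes within $\alpha$ of a maximizer of $f$, which with (1) gives the inner two. ∎

When $\alpha\le(\varepsilon/k)^\beta$, the reduction to one variable thus costs at most $\varepsilon$. Applied to $-f$ on a rescaled cube, this is [6, Theorem 4] for the maximum norm.

## 5. Numerical Examples

**1) A constant function.** Nothing is trimmed, and $\rho_n=(b-a)/2^{j+1}$ for $2^j\le n<2^{j+1}$. The selected radii therefore have order $1/n$, rather than the order $2^{-n}$ used in [6]. Moreover, $H_n-\varphi_n=k\rho_n^{1/\beta}$ and $\sum_n\rho_n^2=(b-a)^2/2$. So (2) is an equality, and its constant is optimal.

**2) Failure of monotonicity.** Take $f(x)=1-|x|/3$ on $[-3,3]$, with $k=1$ and $\beta=2$. Condition (1) holds because

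$$|f(x)-f(y)|\le\min(1,|x-y|)\le|x-y|^{1/2}.$$

The first window is $[-3,3]$, at level $0$. Then $x_2=0$ and $f(x_2)=1$, so the next windows are $[-2,0]$ and $[0,2]$, at level $1$. Hence

$$H_1=\sqrt3<2=H_2.$$

Both $(M-m)/k$ and the new radii equal $1$, and no window collapses. The example is therefore independent of the corrections and the convention in Remark 1.

Reading $H_n$ as $\max G_n$ does not restore monotonicity. By symmetry take $x_3=1$. Then $G_3(-1)=\min(2,\tfrac23+\sqrt2)=2$, whereas $G_2\le G_1'\le\sqrt3$.

**3) Failure for every $\beta>1$.** Take $f(x)=c(1-|x|)$ on $[-1,1]$, with $k=1$ and $0<c<1$. Condition (1) holds as above, $H_1=1$, and

$$H_2=c+\left(\frac{1-c^\beta}{2}\right)^{1/\beta}\ge c+\left(\frac{1-c}{2}\right)^{1/\beta}.$$

Since $1/\beta<1$, this exceeds $1$ when $c$ is close enough to $1$.

## References

[1] Piyavskii, S.A. (1972) An Algorithm for Finding the Absolute Extremum of a Function. *USSR Computational Mathematics and Mathematical Physics*, **12**, 57-67.

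[2] Shubert, B.O. (1972) A Sequential Method Seeking the Global Maximum of a Function. *SIAM Journal on Numerical Analysis*, **9**, 379-388.

[3] Gourdin, E., Jaumard, B. and Ellaia, R. (1996) Global Optimization of Hölder Functions. *Journal of Global Optimization*, **8**, 323-348.

[4] Lera, D. and Sergeyev, Ya.D. (2002) Global Minimization Algorithms for Hölder Functions. *BIT Numerical Mathematics*, **42**, 119-133.

[5] Rahal, M. and Ziadi, A. (2008) A New Extension of Piyavskii's Method to Hölder Functions of Several Variables. *Applied Mathematics and Computation*, **197**, 478-488.

[6] Yahyaoui, A. and Ammar, H. (2017) Global Optimization of Multivariate Holderian Functions Using Overestimators. *Open Access Library Journal*, **4**, e3511.

[7] Munos, R. (2011) Optimistic Optimization of a Deterministic Function without the Knowledge of Its Smoothness. *Advances in Neural Information Processing Systems*, **24**.

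[8] Bouttier, C., Cesari, T., Ducoffe, M. and Gerchinovitz, S. (2020) Regret Analysis of the Piyavskii-Shubert Algorithm for Global Lipschitz Optimization. arXiv:2002.02390.

[9] Ozaki, Y. and Liu, C. (2026) Cumulative Regret Analysis of the Piyavskii-Shubert Algorithm in Lipschitz Bandits. arXiv:2611.40477.

[10] Gokcesu, K. and Gokcesu, H. (2022) Low Regret Binary Sampling Method for Efficient Global Optimization of Univariate Functions. arXiv:2201.07164.

[11] Mora, G. and Cherruault, Y. (1997) Characterization and Generation of α-Dense Curves. *Computers & Mathematics with Applications*, **33**, 83-91.
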